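# WedgeDetect-LiNGAM: Causal Direction Identification without Moment Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bivariate linear causal model, the reverse regression has an independent residual only when both the cause and the noise are Gaussian. We prove a sharp quantitative form of this fact. For every probability law on the plane,

$$c\,\kappa\,G\;\le\;\max\{I_\to,I_\leftarrow\}\;\le\;3G .$$

Here $G$ is a Kolmogorov-type distance to the Gaussian laws, $I_\to$ and $I_\leftarrow$ measure residual dependence in the two directions, $\kappa$ is determined by Kendall's tau, and $c>0$ is an absolute constant. No moments, densities or scale bounds are needed. The inequality therefore applies to empirical measures, and it compares Gaussianity tests with independence tests on every sample. It yields a direction test with minimax optimal sample complexity over all noise laws. We also find the optimal exponent, $1/2$, for the stability of the Kac–Bernstein theorem in the uniform metric on distribution functions.

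## 1. Introduction

Deciding which of two variables causes the other is a basic task of causal inference. The linear non-Gaussian acyclic model (LiNGAM) makes it possible from observational data (Shimizu et al., 2006, 2011; Hyvärinen and Smith, 2013). Its identifiability rests on the theorem of Darmois (1953) and Skitovich (1954): apart from degenerate cases, only Gaussian data admit a linear model with independent noise in both directions.

Ding and Zhang (2025) used this to argue that a Gaussianity test can be replaced by an independence test in the reverse regression. Their Theorem 4.3 asserts that the two tests agree on every sample. Their argument, however, concerns exact properties of the population, and literal agreement fails (Section 3). A statement about samples requires knowing how much dependence a given amount of non-Gaussianity forces.

This is a classical stability problem. For the sum and difference of two independent variables, Meshalkin (1968) obtained the order $\varepsilon^{1/3}$ for distribution functions under a third-moment condition. Gabovich (1981) treated general linear forms, with an iterated-logarithmic rate. Klebanov and Yanushkevichius (1986) proved a linear bound for the sum and difference in the uniform metric on characteristic functions, and Mahvari and Kramer (2022) extended it to vectors. Empirical measures of a law with a density do not converge in that metric. Briët et al. (2026) and Yaghubi Rad et al. (2026) proved related robustness theorems for pure quantum states, in Hilbert-space distance.

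On the statistical side, Prakash et al. (2026) study test-based inference for the direction. Laplante et al. (2026) give Wasserstein guarantees under moment conditions, in terms of a separation margin. The closest work is that of Jin (2026), which we describe from memory because we could not consult its text. It gives a local minimax rate under tail and scale restrictions. In that rate, edge strength and non-Gaussianity enter as a product, and a further term reflects prior knowledge of the scales. We do not claim the product form as new, and we do not study known scales.

This paper makes three contributions.

1. **Equivalence for every law and every sample** (Theorem 4.6, Corollary 4.7). Non-Gaussianity and residual dependence bound each other linearly, up to a factor given by Kendall's tau. The lower bound is sharp.
2. **Optimal stability in Kolmogorov distance** (Theorem 4.4). Without moment assumptions, the exponent is $1$ when dependence is measured on half-planes and $1/2$ when it is measured by distribution functions.
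3. **Distribution-free minimax direction testing** (Theorems 5.1 and 6.2). The guarantee is uniform over all noise laws, including heavy-tailed and discrete ones.

Several tools are borrowed. Rotating two independent copies is the doubling idea of Lieb (1990) and Carlen (1991). Passing to a functional equation for logarithms of characteristic functions follows Klebanov and Yanushkevichius. Iterating an identity until the central limit theorem applies goes back to Pólya and, quantitatively, to Meshalkin. The new steps are to solve the functional equation in the Kolmogorov norm, to remove the loss from smoothing, and to extract the factor $\kappa$ from a rotation number.

## 2. Notation

The letters $c,C$ denote positive absolute constants that may change from line to line. Gaussian laws may be degenerate. We write $K$ for the Kolmogorov distance on the line.

A *wedge* is an intersection of two half-planes, each open or closed. For laws $P,Q$ on $\mathbb R^2$, put

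$$d(P,Q)=\sup_{W\text{ wedge}}|P(W)-Q(W)|.$$

This distance is invariant under invertible affine maps.

**Definition 2.1 (Forward and reverse models).** A law of $(X,Y)$ belongs to $\mathcal F$, with slope $a$, if $X$ is independent of $\epsilon_Y=Y-aX$. It belongs to $\mathcal R$, with slope $b$, if $Y$ is independent of $\epsilon_X=X-bY$.

Every Gaussian law lies in $\mathcal F\cap\mathcal R$.

**Definition 2.2 (Dependence and non-Gaussianity).** Let $\operatorname{Dep}(U,V)$ be the $d$-distance between the law of $(U,V)$ and the product of its marginals. For $(X,Y)\sim P$, put

$$I_\to(P)=\inf_a\operatorname{Dep}(X,Y-aX),\qquad I_\leftarrow(P)=\inf_b\operatorname{Dep}(Y,X-bY),$$

$$G(P)=\inf\{d(P,Q):Q\text{ Gaussian}\}.$$

**Definition 2.3 (Edge strength).** Let $Z=(X,Y)$ and $Z'=(X',Y')$ be independent with law $P$. Put

$$\tau=\mathbb E\operatorname{sgn}\big((X-X')(Y-Y')\big),\qquad m=\Pr(Z\ne Z'),\qquad \kappa(P)=\min\{|\tau|,\;m-|\tau|\}.$$

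Here $\tau$ is Kendall's tau. If $P$ has no atoms, then $\kappa=\min\{|\tau|,1-|\tau|\}$.

In a forward model, let $A=a(X-X')$ and $B=\epsilon_Y-\epsilon_Y'$. The symmetry of $B$ gives $|\tau|=\Pr(|B|<|A|)+\frac12\Pr(|A|=|B|\neq0)$. Hence

$$\kappa\ge\min\{\Pr(|B|<|A|),\ \Pr(|A|<|B|)\}.\tag{1}$$

Zero lies in the supports of $A$ and $B$. So $\kappa>0$ whenever $a\ne0$ and neither $X$ nor $\epsilon_Y$ is constant.

**Lemma 2.4.**

(a) We have $d(P,\mathcal F)\le I_\to(P)$ and $d(P,\mathcal R)\le I_\leftarrow(P)$.

(b) With respect to $d$, the functionals $G$, $I_\to$, $I_\leftarrow$, $\kappa$ are Lipschitz with constants $1,3,3,16$.

(c) Let $P\in\mathcal F$, and let $\nu$ be the larger of the Kolmogorov distances from $X$ and from $\epsilon_Y$ to the Gaussian laws. Then $\nu\le G(P)\le4\nu$.

*Proof.* Part (a) follows from affine invariance.

Sections of wedges are intervals. So the $d$-distance between two product laws is at most the sum of the largest discrepancies of their factors on intervals. Since half-planes and strips are wedges, this gives (c) and shows that $\operatorname{Dep}$ is 3-Lipschitz. The claim for $G$ is the triangle inequality.

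The law of $Z-Z'$ is a 2-Lipschitz function of $P$. Each of $\tau$ and $m$ is a signed sum of its values on four open or half-open quadrants, so each is 8-Lipschitz. ∎

## 3. Problem Formulation

Let $P_n$ be the empirical law of a sample. For a threshold $t>0$, define an independence test (IT) and a Gaussianity test (GT), where 1 means rejection:

$$\varphi_{IT}(t)=\mathbf 1\big\{\max(I_\to(P_n),I_\leftarrow(P_n))>t\big\},\qquad \varphi_{GT}(t)=\mathbf 1\{G(P_n)>t\}.$$

The Gaussianity test must involve the cause as well as the noise. Suppose that $X$ is uniform, $\epsilon_Y$ is standard normal and $a\ne0$. By the Darmois–Skitovich theorem, reverse independence is false, although the noise is Gaussian. Consistent tests of these two hypotheses will disagree. Thus the identity in Theorem 4.3 of Ding and Zhang (2025) cannot hold as stated.

We ask two questions instead. Does each of $\varphi_{IT}$ and $\varphi_{GT}$ control the other on every sample, after a change of threshold? And how many observations are needed to find the direction, given only lower bounds on $\kappa$ and $G$?

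## 4. Quantitative Equivalence of Gaussianity and Independence in the LiNGAM

### 4.1 A functional equation in the Kolmogorov norm

Let $u(t)=\int e^{itx}\,d\alpha(x)$ for a finite complex measure $\alpha$. Write $\|u\|_W$ for the total variation of $\alpha$, and $\|u\|_K$ for the supremum of $|\alpha(H)|$ over half-lines $H$. Both norms are invariant under $u(t)\mapsto e^{i\mu t}u(st)$ for $s\neq0$, and

$$\|uv\|_W\le\|u\|_W\|v\|_W,\qquad \|uv\|_K\le\|u\|_K\|v\|_W .$$

Fix an even smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\Lambda(t)=(1-|t|)_+$, so that $\|\Lambda\|_W=1$. We begin with four standard facts.

**Lemma 4.1.**

(a) If $u\in H^1(\mathbb R)$, then $\|u\|_W\le C(\|u\|_2+\|u'\|_2)$.

(b) If $\|u\|_W<\infty$ and $u$ has compact support not containing 0, then $\|u\|_K\le\int|u(t)/t|\,dt$.

(c) If $k$ is Lipschitz and supported in $[-1,1]$, then $|\int ku|\le C\operatorname{Lip}(k)\|u\|_K$.

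(d) Let $f,g$ be characteristic functions, where $g$ belongs to a Gaussian law with density at most $B$. For every $T>0$,
$$\|f-g\|_K\le2\|\Lambda(t/T)(f-g)\|_K+\frac{24B}{\pi T}.$$

*Proof.* Part (a) follows from Cauchy–Schwarz and Plancherel. Part (b) follows from the inversion formula. For (c), write
$$\int ku=\int\hat k\,d\alpha=-\int\hat k'(x)\,\alpha((-\infty,x])\,dx$$
and apply (a) to $tk(t)$. Part (d) is the smoothing inequality (Feller, 1971, XVI.3, Lemma 1). ∎

For a function $\psi$, define

$$E_\psi(x,y)=\psi(x+y)+\psi(x-y)-2\psi(x)-\psi(y)-\psi(-y).$$

The equation $E_\psi=0$ is known as Drygas' equation. It is satisfied by $t$ and $t^2$.

**Lemma 4.2.** Suppose that $\|\psi\|_W\le1$, $\psi(0)=0$ and $\psi(-t)=\overline{\psi(t)}$. Suppose also that

$$\|\chi(t)E_\psi(xt,yt)\|_K\le\eta\qquad\text{for all }|x|,|y|\le10.$$

Then there are real $\mu,v$ with $|\mu|,|v|\le C$ such that $q(t)=i\mu t-vt^2/2$ satisfies $\|\chi(\psi-q)\|_K\le C\eta$.

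*Proof.* **Step 1: a weak estimate.** Let $k$ be smooth and supported in the disc of radius 10. With $e_\omega=(\cos\omega,\sin\omega)$, Lemma 4.1(c) gives

$$\Big|\iint kE_\psi\Big|=100\,\Big|\int_0^\pi\!\!\int_{-1}^1|t|\,k(10te_\omega)E_\psi(10te_\omega)\,dt\,d\omega\Big|\le C\eta\|k\|_{C^1}.\tag{2}$$

Fix a nonnegative $\beta\in C_c^\infty(\frac14,\frac12)$ with integral 1. For $u\in C_c^\infty(-7,7)$, take $k=\partial_x(\partial_x^2-\partial_y^2)[u(x)\beta(y)]$. The operator $\partial_x(\partial_x^2-\partial_y^2)$ annihilates the distributions $\psi(x\pm y)$ and $\psi(\pm y)$. So (2) gives

$$\Big|\int\psi u'''\Big|\le C\eta\|u\|_{C^4}.$$

Fix real $w_0,w_1,w_2\in C_c^\infty(-1,1)$ with $\int t^jw_l=\delta_{jl}$ for $0\le j,l\le2$. Take $w_1$ odd and the other two even. Put $q_0(t)=\sum_lt^l\int\psi w_l$. By the symmetry of $\psi$, we have $q_0=c_0+q$, with $c_0$ constant and $q$ of the stated form.

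Let $w\in C_c^\infty(-7,7)$. The function $w-\sum_l(\int t^lw)w_l$ has vanishing moments of orders 0, 1 and 2. It therefore equals $u'''$ for some $u\in C_c^\infty(-7,7)$ with $\|u\|_{C^4}\le C\|w\|_{C^1}$. Hence

$$\Big|\int(\psi-q_0)w\Big|=\Big|\int\psi u'''\Big|\le C\eta\|w\|_{C^1}.$$

Integrate the identity $E_{\psi-q_0}=E_\psi+2c_0$ against $\beta(x)\beta(y)$. The last estimate and (2) give $|c_0|\le C\eta$. Thus $r=\psi-q$ satisfies $r(0)=0$, $E_r=E_\psi$, and

$$\Big|\int rw\Big|\le C\eta\|w\|_{C^1}\qquad\text{for } w\in C_c^\infty(-7,7).\tag{3}$$

**Step 2: away from the origin.** Let $\zeta(t)=\chi(t/2)-\chi(t)$, which is supported in $1\le|t|\le4$. By the definition of $E_r$,

$$2r(t)=-\int E_\psi(t,yt)\beta(y)\,dy+\int\big[r((1+y)t)+r((1-y)t)-r(yt)-r(-yt)\big]\beta(y)\,dy .$$

Multiply by $\zeta$. Since $\zeta(t)=\zeta(t)\chi(t/4)$, the hypothesis at $(4,4y)$ bounds the $K$-norm of the first term by $C\eta$.

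For $1\le|t|\le4$, a change of variables writes the second integral as $\int rw_t$. Here $w_t$ is smooth, supported in $[-6,6]$, and $\|w_t\|_{C^1}\le C$. By (3), this integral is $O(\eta)$ uniformly in $t$. Lemma 4.1(b) now gives $\|\zeta r\|_K\le C\eta$.

**Step 3: up to the origin.** Put $u=\chi r$. Since $E_\psi(t,t)=r(2t)-3r(t)-r(-t)$, we have

$$3u(t)=u(2t)-u(-t)+(\zeta r)(2t)-\chi(t)E_\psi(t,t).$$

Dilation invariance gives $3\|u\|_K\le2\|u\|_K+C\eta$. As $\|u\|_K$ is finite, the lemma follows. ∎

### 4.2 Stability of the Skitovich–Darmois theorem

Let $S=(S_1,S_2)$ have independent coordinates, and let $S'$ be an independent copy. For $p,w\in\mathbb R^2$ and an orthogonal matrix $O$, put

$$L_{p,w}=(p+w)\cdot S+(p-w)\cdot S',\qquad \ell(O)=\sup_{p,w}K(L_{p,w},L_{p,Ow}).$$

**Lemma 4.3.** Let $R$ be the rotation by an angle $\phi\in[\pi/3,2\pi/3]$. Suppose that $\ell(R)\le\eta$, where $\eta>0$. Then there are $\mu_1,\mu_2\in\mathbb R$ and $v\ge0$ with $K(S_i,\mathcal N(\mu_i,v))\le C\eta$ for $i=1,2$.

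*Proof.* **Step 1: reductions.** Since $K\le1$, we may assume that $\eta$ is below any fixed absolute constant.

We may also assume that $S_1,S_2$ have no atoms. To see this, add independent $\mathcal N(0,h^2I)$ noise to $S$. This convolves the laws of $L_{p,w}$ and $L_{p,Rw}$ with the same Gaussian, so $\ell(R)$ does not increase. Suppose the lemma holds for these smoothed variables, with $C\eta<1/4$. By tightness, the approximating Gaussians have bounded means and variances as $h\to0$. Pass to a convergent subsequence, and use the lower semicontinuity of $K$ under weak convergence.

Translations and common dilations of $S$ preserve $\ell$. We therefore assume that both medians are zero and that

$$\max_i\mathbb E\min(|S_i|,1)=c_*,$$

where $c_*$ is a small absolute constant chosen next. Let $f_i$ be the characteristic function of $S_i$.

**Step 2: low frequencies.** The function $\chi(t/40)(f_i(t)-1)$ is the transform of $\mathbb E\,k(\cdot-S_i)-k$ for a fixed Schwartz function $k$. Its $W$-norm is thus at most $Cc_*$. Choose $c_*$ so that this is at most $1/4$. The power series

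$$\psi_i=\log\big(1+\chi(t/40)(f_i-1)\big)$$

then satisfies $\|\psi_i\|_W\le1/3$, and $e^{\psi_i}=f_i$ on $[-40,40]$. Put

$$A_{p,w}(t)=\sum_{i=1}^2\big[\psi_i((p_i+w_i)t)+\psi_i((p_i-w_i)t)\big],\qquad \Delta_{p,w}=A_{p,w}-A_{p,Rw}.$$

Suppose that all coordinates of $p\pm w$ and $p\pm Rw$ are at most 20 in modulus. On $[-2,2]$, the functions $e^{A_{p,w}}$ and $e^{A_{p,Rw}}$ are the characteristic functions of $L_{p,w}$ and $L_{p,Rw}$. Moreover,

$$\Delta_{p,w}=\big(e^{A_{p,w}}-e^{A_{p,Rw}}\big)\,e^{-A_{p,Rw}}\,\frac{\Delta_{p,w}}{e^{\Delta_{p,w}}-1}.$$

We have $\|\Delta_{p,w}\|_W\le8/3$, and the series of $z/(e^z-1)$ has radius of convergence $2\pi$. So the last two factors have bounded $W$-norm, and

$$\|\chi\Delta_{p,w}\|_K\le C\eta.\tag{4}$$

For $|x|,|y|\le10$, take $w=(y,y\cot\phi)$. Then $Rw=(0,y/\sin\phi)$, and

$$\Delta_{(x,0),w}(t)-\Delta_{0,w}(t)=E_{\psi_1}(xt,yt).$$

The choice $p=(0,x)$, $w=(-y\cot\phi,y)$ does the same for $\psi_2$. Lemma 4.2 gives $q_i(t)=i\mu_it-v_it^2/2$, with bounded coefficients, such that

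$$\|\chi(\psi_i-q_i)\|_K\le C\eta.\tag{5}$$

Apply (4) with $p=0$ and $w=(1,0)$, multiply by $\chi(2t)$, and use (5) to replace each $\psi_i$ by $q_i$. This gives $|v_1-v_2|\sin^2\phi\,\|t^2\chi(2t)\|_K\le C\eta$. So we may take $v_1=v_2=v$ in (5).

We claim that $v\ge c$. Let $i$ attain the maximum in Step 1, and put $D=S_i-S_i'$. As the median is zero, $\mathbb E\min(|D|,1)\ge c_*/2$. On $[-1,1]$,

$$-2\operatorname{Re}\psi_i\ge1-|f_i|^2=\mathbb E(1-\cos tD).$$

Integrate against $\Lambda$, and use (5) and Lemma 4.1(c). This gives

$$v/6+C\eta\ge c\,\mathbb E\min(D^2,1)\ge c\,c_*^2/4,$$

which proves the claim for small $\eta$.

Let $u_i=\chi(\psi_i-q_i)$, so that $\|u_i\|_W\le C$. On $[-1,1]$ we have $f_i-e^{q_i}=f_i(1-e^{-u_i})$. Also $\|1-e^{-u_i}\|_K\le\|u_i\|_Ke^{\|u_i\|_W}$. Replace $S_i$ by $S_i-\mu_i$, and put $g(t)=e^{-vt^2/2}$. We obtain

$$\|\chi(2t)(f_i-g)\|_K\le C\eta,\qquad c\le v\le C.\tag{6}$$

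It remains to bound $\delta=\max_i\|f_i-g\|_K$, which we may assume is positive.

**Step 3: splitting.** Take $p=w=e_i/2$ in the definition of $\ell(R)$. This shows that $S_i$ is within $\eta$, in $K$, of a linear combination of four independent copies of $S_1$ or $S_2$. The coefficients are $(1\pm\cos\phi)/2$ and $\pm(\sin\phi)/2$. Their moduli lie in $[1/4,3/4]$, and their squares sum to 1.

Fix $s\in(0,1)$ and an index $i$ attaining $\delta$. Starting from $S_i$, make this substitution in any term whose coefficient exceeds $s$ in modulus, until no such term remains. Each substitution costs at most $\eta$. The resulting sum has characteristic function

$$F(t)=\prod_{j=1}^Nf_{i_j}(s_jt),\qquad\sum_js_j^2=1,\qquad s/4<|s_j|\le s.$$

Thus $s^{-2}\le N\le16s^{-2}$ and $\|f_i-F\|_K\le N\eta$. Note also that $g(t)=\prod_jg(s_jt)$.

Put $\xi(t)=\chi(4st)$. On the support of $\xi$ we have $\chi(2s_jt)=1$ for every $j$. Telescoping the product and using (6) gives $\|\xi(F-g)\|_K\le CN\eta$. By Lemma 4.1(d), for every $T>0$,

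$$\delta\le\frac{C\eta}{s^2}+\frac CT+2\,\big\|\Lambda(t/T)(1-\xi)(F-g)\big\|_K.\tag{7}$$

For $T=1/(4s)$ the last term vanishes. Taking $s=\eta^{1/3}$ gives the preliminary bound

$$\delta\le C\eta^{1/3}.\tag{8}$$

**Step 4: a smoothed error with small total variation.** For $M\ge1$, put $r_l(t)=(f_l(t)-g(t))\chi(M\delta t)$ for $l=1,2$. We claim that

$$\|r_l\|_K\le C\delta,\qquad\|r_l\|_W\le C\big(M^{-1/2}+\delta^{1/2}\big).\tag{9}$$

The first bound is immediate. For the second, let $\alpha$ be the signed measure with transform $f_l-g$. Let $k$ be the Schwartz function with transform $\chi$. Put $h=M\delta$ and $k_h=h^{-1}k(\cdot/h)$. Then $\|r_l\|_W=\|\alpha*k_h\|_1$.

Integration by parts gives $|\alpha*k_h|\le\delta\|k_h'\|_1\le C/M$. For $B\ge1$, comparison with the Gaussian tails gives $|\alpha|(\{|x|>B\})\le2\delta+C/B$. Also $\int_{|x|>B}|k_h|\le Ch/B$. Splitting the integral at $|x|=2B$ yields

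$$\|r_l\|_W\le C\Big(\frac BM+\delta+\frac1B+\frac{M\delta}B\Big).$$

The choice $B=\sqrt M+M\sqrt\delta$ proves (9).

**Step 5: absorption.** Let $s\in(0,1)$ be free again, and take $T=1/(M\delta s)$. For $|t|\le T$ we have $f_{i_j}(s_jt)=g(s_jt)+r_{i_j}(s_jt)$. On this interval,

$$F-g=\sum_{\emptyset\ne J\subseteq\{1,\dots,N\}}g_J(t)\prod_{j\in J}r_{i_j}(s_jt),\qquad g_J(t)=\exp\Big(-\frac{vt^2}2\sum_{j\notin J}s_j^2\Big).$$

For every $J$ we have $\|(1-\xi)g_J\|_W\le C$. If $|J|\le N/2$, then $\sum_{j\notin J}s_j^2\ge1/32$. Since $1-\xi$ vanishes for $|t|\le1/(4s)$, Lemma 4.1(a) then gives

$$\|(1-\xi)g_J\|_W\le Ce^{-c/s^2}\le Ce^{-c_1N}.$$

The constant $c_1>0$ is absolute and does not depend on $M$ or $s$.

Put $\omega=\min(c_1/2,1/16)$. By (8) and (9), we can fix an absolute $M$ such that $\|r_l\|_W\le\omega$ for all sufficiently small $\eta$. The product over $j\in J$ then has $K$-norm at most $C\delta\omega^{|J|-1}$. Summing over $J$, the last term in (7) is at most

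$$C\delta\,\omega^{-1}\Big[e^{-c_1N}(1+\omega)^N+2^N\omega^{N/2}\Big]\le C\delta e^{-cN}\le Cs\delta .$$

Thus (7) becomes $\delta\le C\eta/s^2+C_2s\delta$, with $C_2\ge1$ absolute. Taking $s=1/(2C_2)$ gives $\delta\le C\eta$. ∎

**Theorem 4.4.** Let $S_1,S_2$ be any independent real random variables. Let $\varepsilon>0$ and $0<\theta<\pi/2$, and put

$$U=S_1\sin\theta+S_2\cos\theta,\qquad V=S_1\cos\theta-S_2\sin\theta .$$

(a) Suppose that the law of $(U,V)$ differs from some product law by at most $\varepsilon$ on every half-plane. Then there are $\mu_1,\mu_2$ and $v\ge0$ with
$$\max_iK(S_i,\mathcal N(\mu_i,v))\le\frac{C\varepsilon}{\sin2\theta}.$$

(b) Suppose only that $\sup_{x,y}|F_{U,V}(x,y)-F_U(x)F_V(y)|\le\varepsilon$. Then the same conclusion holds with $\sqrt\varepsilon$ in place of $\varepsilon$.

*Proof.* (a) The triangle inequality gives $\ell(OO')\le\ell(O)+\ell(O')$, and $\ell(O^{-1})=\ell(O)$ by definition.

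Write $L_{p,w}=p\cdot(S+S')+w\cdot(S-S')$. Exchanging $S_i$ with $S_i'$ preserves the joint law, fixes $S+S'$, and reflects $S-S'$. So $\ell$ vanishes on the reflections in the two coordinate axes.

Let $O_U$ be the reflection fixing $(\sin\theta,\cos\theta)$. If $(U,V)$ had the given product law, exchanging $V$ with $V'$ would show that $L_{p,w}$ and $L_{p,O_Uw}$ have the same law. Returning to the true law, one copy at a time, changes each of these laws by at most $2\varepsilon$ in $K$. Hence $\ell(O_U)\le4\varepsilon$.

Put $\vartheta=\min(\theta,\pi/2-\theta)$. The product of $O_U$ with one of the axis reflections is a rotation by $\pm2\vartheta$. Let $k=\lceil\pi/(6\vartheta)\rceil$. Then $2k\vartheta\in[\pi/3,2\pi/3]$, and the rotation $R$ by this angle satisfies

$$\ell(R)\le4k\varepsilon\le C\varepsilon/\sin2\theta.$$

Apply Lemma 4.3.

(b) We may assume $\varepsilon\le1$. The joint law and the product of its marginals differ by at most $4\varepsilon$ on every product of intervals. Given an integer $k\ge1$, cut the line at the quantiles of $U$ of orders $j/k$. This gives at most $2k$ intervals $I_j$, each either a single point or of $U$-probability at most $1/k$.

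Let $H$ be a half-plane. Let $A_j$ and $B_j$ be the intersection and the union of its vertical sections over $I_j$. Then

$$\bigcup_jI_j\times A_j\subseteq H\subseteq\bigcup_jI_j\times B_j.$$

The sections vary monotonically, so the sets $B_j\setminus A_j$ are disjoint. They are empty when $I_j$ is a point. The two unions therefore differ by product measure at most $1/k$. So the two laws differ on $H$ by at most $8k\varepsilon+1/k$. Take $k=\lceil\varepsilon^{-1/2}\rceil$ and apply (a). ∎

The case $\theta=\pi/4$ of (b) is the stability problem for the Kac–Bernstein theorem in the uniform metric. Section 6 shows that both exponents of $\varepsilon$ are optimal.

### 4.3 The equivalence

A competing reverse model may use any slope $b$. The next lemma shows that Kendall's tau forces the two models apart by a definite angle. It is an approximate form of Greiner's Gaussian relation $\tau=\frac2\pi\arcsin\rho$.

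**Lemma 4.5.** Let $P\in\mathcal F$ have slope $a$, let $Q\in\mathcal R$ have slope $b$, and suppose $d(P,Q)\le\varepsilon$. If $0<ab<1$, put $\theta=\arcsin\sqrt{ab}$ and $\vartheta=\min(\theta,\pi/2-\theta)$. Otherwise put $\vartheta=0$. Then

$$\kappa(P)\le2\vartheta/\pi+8\varepsilon .$$

*Proof.* If $a=0$, then $\tau=0$ and there is nothing to prove. Otherwise, changing the sign of $Y$ if necessary, assume $a>0$.

Identify lines through the origin with their angles in $\mathbb R/\pi\mathbb Z$. Let $\lambda$ be the law under $P$ of the line spanned by $Z-Z'$, restricted to the event $Z\ne Z'$. Its total mass is $m$. Define $\lambda'$ in the same way under $Q$. A proper half-open arc corresponds to two opposite wedges. So $\lambda$ and $\lambda'$ differ by at most $4\varepsilon$ on every such arc.

Exchanging the two copies of the noise shows that $\lambda$ is invariant under $J_1(x,y)=(x,2ax-y)$. Likewise, $\lambda'$ is invariant under $J_2(x,y)=(2by-x,y)$. Put $\Gamma=J_1J_2$. For every proper half-open arc $A$,

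$$|\lambda(\Gamma A)-\lambda(A)|=|\lambda(J_2A)-\lambda(A)|\le8\varepsilon.\tag{10}$$

The matrix $\Gamma$ has determinant 1 and trace $4ab-2$. It sends the line of slope 0 to the line of slope $2a$. Its action lifts to an increasing homeomorphism $H$ of $\mathbb R$ with $H(u+\pi)=H(u)+\pi$ and $H(0)=\arctan2a$.

The map $J_1$ exchanges the negative slopes with the finite slopes greater than $2a$. Hence $\tau=\lambda((0,H(0)])$.

Let $\Psi(u)=\lambda((0,u])$ on $[0,\pi)$, and extend it by $\Psi(u+\pi)=\Psi(u)+m$. By (10) and periodicity,

$$|\Psi(H(u))-\Psi(u)-\tau|\le8\varepsilon\qquad\text{for all }u.$$

Sum along the orbit of 0, and use $\Psi(u)=mu/\pi+O(1)$. This gives $|m\varrho-\tau|\le8\varepsilon$, where $\varrho=\lim_nH^n(0)/(n\pi)$ is Poincaré's rotation number.

If $ab\notin(0,1)$, then $\Gamma$ fixes a line, so $\varrho$ is an integer. If $ab\in(0,1)$, then $-\Gamma$ has trace $2\cos2\theta$ and is conjugate to the rotation by $2\theta$. In that case $\varrho\equiv\pm2\theta/\pi\pmod1$. In both cases $\operatorname{dist}(\varrho,\mathbb Z)=2\vartheta/\pi$. Since $\kappa(P)=\operatorname{dist}(\tau,m\mathbb Z)$ and $m\le1$, the lemma follows. ∎

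**Theorem 4.6 (Main theorem).** There is an absolute constant $c>0$ such that every probability law $P$ on $\mathbb R^2$ satisfies

$$c\,\kappa(P)\,G(P)\;\le\;\max\{I_\to(P),I_\leftarrow(P)\}\;\le\;3\,G(P).$$

In particular, in a forward model, with $\nu$ as in Lemma 2.4(c),

$$c\,\kappa\,\nu\;\le\;\inf_b\operatorname{Dep}(Y,X-bY)\;\le\;12\,\nu .$$

*Proof.* **Upper bound.** The functionals $I_\to$ and $I_\leftarrow$ are 3-Lipschitz and vanish on Gaussian laws.

**Lower bound.** First let $P\in\mathcal F$ and $Q\in\mathcal R$ have slopes $a$ and $b$, and let $\varepsilon>d(P,Q)$. With $\vartheta$ as in Lemma 4.5, we claim that $\vartheta G(P)\le C\varepsilon$.

This is trivial if $\vartheta=0$. Otherwise multiply $Y$ by $(\sin\theta)/a$, which preserves $d$ and $G$ and makes $a=b=\sin\theta$. Put

$$S_1=X,\qquad S_2=(Y-aX)/\cos\theta.$$

These are independent under $P$. The forms of Theorem 4.4 are $U=Y$ and $V=(X-bY)/\cos\theta$, which are independent under $Q$. Theorem 4.4(a) and Lemma 2.4(c) prove the claim.

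Since $G\le1$, Lemma 4.5 gives $\kappa(P)G(P)\le C\varepsilon$. Therefore

$$\kappa(P)G(P)\le C\,d(P,\mathcal R)\qquad\text{for all }P\in\mathcal F.\tag{11}$$

Now let $P$ be arbitrary, and let $\varepsilon>\max\{I_\to(P),I_\leftarrow(P)\}$. By Lemma 2.4(a), there are $P_1\in\mathcal F$ and $Q\in\mathcal R$ within $\varepsilon$ of $P$. By (11), $\kappa(P_1)G(P_1)\le2C\varepsilon$. By Lemma 2.4(b), the product $\kappa G$ is 17-Lipschitz. Hence $\kappa(P)G(P)\le(2C+17)\varepsilon$.

The final assertion follows from Lemma 2.4(c), because $I_\to=0$ on $\mathcal F$. ∎

When the reverse residual is exactly independent, the theorem recovers the classical identifiability statement. Applied to $P=P_n$, it answers the first question of Section 3.

**Corollary 4.7 (Equivalence on every sample).** For every sample and every $t>0$,

$$\varphi_{GT}\big(Ct/\kappa(P_n)\big)\;\le\;\varphi_{IT}(t)\;\le\;\varphi_{GT}(t/3).$$

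The left side is read as 0 if $\kappa(P_n)=0$.

The corollary makes no assumption about how the sample was generated.

## 5. Algorithms

Wedges form a Vapnik–Chervonenkis class. Hence there is an absolute constant $C_0$ such that, for $n$ independent observations from any law $P$ and any $\alpha\in(0,1)$,

$$\Pr\{d(P_n,P)>\varepsilon_n\}\le\alpha,\qquad\varepsilon_n=C_0\sqrt{\log(2/\alpha)/n}\tag{12}$$

(Devroye and Lugosi, 2001, Chapters 2–4). The following algorithm uses the four-way decision of Ding and Zhang (2025), with the statistics of Definition 2.2.

> **Algorithm 1: WedgeDetect-LiNGAM**
>
> **Input:** $n$ observations of $(X,Y)$ and a level $\alpha$.
>
> **Step 1.** Compute $I_\to(P_n)$ and $I_\leftarrow(P_n)$.
>
> **Step 2.** Accept each direction whose statistic is at most $3\varepsilon_n$.
>
> **Step 3.** If exactly one direction is accepted, return it. If both are accepted, return "Undetermined". If neither is, return "Model rejected".

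**Theorem 5.1.** Let the observations be independent with an arbitrary common law $P$. With probability at least $1-\alpha$, both of the following hold.

(a) The forward direction is accepted if $P\in\mathcal F$, and the reverse direction is accepted if $P\in\mathcal R$.

(b) If the output is "Undetermined", then $\kappa(P)G(P)\le C\varepsilon_n$.

Consequently, if $P\in\mathcal F\cup\mathcal R$, the true direction is returned with probability at least $1-\alpha$ whenever

$$n\ge\frac{C\log(2/\alpha)}{\kappa(P)^2G(P)^2}.$$

*Proof.* Work on the event $d(P_n,P)\le\varepsilon_n$. Each statistic is then within $3\varepsilon_n$ of its population value, which proves (a). If both directions are accepted, then $\max\{I_\to(P),I_\leftarrow(P)\}\le6\varepsilon_n$. Theorem 4.6 gives (b). ∎

The algorithm does not need to know $\kappa$ or $G$, and it runs no Gaussianity test.

If abstention is not needed, one can simply return the direction with the smaller statistic. For $P\in\mathcal F$, Theorem 4.6 and Lemma 2.4(b) give

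$$I_\leftarrow(P_n)-I_\to(P_n)\ge c\,\kappa(P)G(P)-6\,d(P_n,P).$$

So this rule has the same sample complexity and needs no threshold. It also tolerates arbitrary corruption of a fraction $c'\kappa(P)G(P)$ of the observations, for an absolute $c'>0$. Indeed, corruption moves $P_n$ in $d$ by at most the corrupted fraction.

## 6. Extremal Examples

Let $\gamma$ and $\Phi$ denote the standard normal density and distribution function.

### 6.1 Sharpness of the equivalence and of the sample complexity

Fix a nonzero $h\in C_c^\infty(1,2)$ with $|h|\le1$ and $\int h\gamma=0$. Let $0<t\le1/2$ and $0<\theta\le\pi/4$. Let $S_1,S_2$ be independent with density $(1+th)\gamma$. Let $P\in\mathcal F$ be the law of

$$(X,Y)=(S_1,\;S_1\sin\theta+S_2\cos\theta).$$

Let $Q\in\mathcal R$ be the law obtained by exchanging $X$ and $Y$. The two laws have the same $\kappa$ and the same $G$.

**Lemma 6.1.** We have

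$$\kappa(P)\ge c\theta,\qquad G(P)\ge\inf_{\mu,v}K(S_1,\mathcal N(\mu,v))\ge ct,$$

$$\mathrm{KL}(P\|Q)\le Ct^2\theta^2,\qquad d(P,Q)\le Ct\theta .$$

*Proof.* For standard normal $S_1,S_2$, the two probabilities in (1) equal $2\theta/\pi$ and $1-2\theta/\pi$. The density of $(S,S')$ is at least $1/16$ times the standard normal density. This gives the bound on $\kappa$.

Suppose that $K(S_1,\mathcal N(\mu,v))=\delta$. We may assume $\delta$ is below a small absolute constant, since otherwise $\delta\ge ct$. The distribution function of $S_1$ equals $\Phi$ at $0$ and at $-1$. Inverting $\Phi$ at these two points gives $|\mu|+|v-1|\le C\delta$. Hence $K(S_1,\mathcal N(0,1))\le C\delta$. The left side is a fixed positive multiple of $t$, so $\delta\ge ct$.

Use the coordinates $z=(x,(y-x\sin\theta)/\cos\theta)$. Relative to the standard normal law, $P$ and $Q$ have densities $w(z)$ and $w(R_\theta z)$. Here $R_\theta$ is the rotation by $\theta$, and $w(z)=(1+th(z_1))(1+th(z_2))$. We have $w\ge1/4$ and $|w(z)-w(R_\theta z)|\le Ct\theta|z|$. So the chi-square divergence is at most $Ct^2\theta^2$. It dominates both $\mathrm{KL}(P\|Q)$ and $d(P,Q)^2$. ∎

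For this family,

$$I_\leftarrow(P)\le3d(P,Q)\le C\kappa(P)G(P).$$

So the lower bound of Theorem 4.6 is attained up to a constant, as $\theta$ and $t$ vary independently. The same family shows that the order $\varepsilon/\sin2\theta$ in Theorem 4.4(a) is optimal.

**Theorem 6.2.** Let $n^*(\kappa_0,G_0,\alpha)$ be the least sample size at which some rule returns the true direction with probability at least $1-\alpha$ for every $P\in\mathcal F\cup\mathcal R$ with $\kappa(P)\ge\kappa_0$ and $G(P)\ge G_0$. For $0<\kappa_0,G_0\le c$ and $0<\alpha\le1/8$,

$$\frac{c\log(1/\alpha)}{\kappa_0^2G_0^2}\;\le\;n^*(\kappa_0,G_0,\alpha)\;\le\;\frac{C\log(1/\alpha)}{\kappa_0^2G_0^2}.$$

*Proof.* The upper bound is Theorem 5.1.

For the lower bound, take $\theta=C\kappa_0$ and $t=CG_0$ in Lemma 6.1. Then $P$ and $Q$ both lie in the class and have opposite directions. By the Bretagnolle–Huber inequality, the two error probabilities of any rule sum to at least $\frac12\exp(-n\,\mathrm{KL}(P\|Q))$ (Tsybakov, 2009, Lemma 2.6). Hence

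$$Cn\kappa_0^2G_0^2\ge\log\frac1{4\alpha}\ge\frac13\log\frac1\alpha.\qquad∎$$

### 6.2 Sharpness of the square root

**Proposition 6.3.** For each fixed $\theta\in(0,\pi/2)$, the order $\sqrt\varepsilon$ in Theorem 4.4(b) cannot be improved.

*Proof.* Let $S_1$ have density $\gamma(x)(1+\sin kx)$ with $k$ large, and let $S_2$ be standard normal. The density of $(U,V)$ is

$$\gamma(x)\gamma(y)\big[1+\sin(kx\sin\theta+ky\cos\theta)\big].$$

Integration by parts gives $|\int_{-\infty}^x\gamma(z)e^{i\lambda z}dz|\le C/|\lambda|$. So $F_{U,V}(x,y)=\Phi(x)\Phi(y)+O_\theta(k^{-2})$ uniformly. Letting one argument tend to infinity gives the same error for the marginals. The hypothesis of Theorem 4.4(b) therefore holds with $\varepsilon=C_\theta k^{-2}$.

Consider a Gaussian law within $1/k$ of $S_1$ in $K$. It is within $C/k$ of $\mathcal N(0,1)$, so its variance is at least $1/2$ for large $k$. Its masses on $(0,\pi/k]$ and $(-\pi/k,0]$ then differ by $O(k^{-2})$. For $S_1$, these masses differ by $(4\gamma(0)+o(1))/k$. So every Gaussian law is at distance at least $c/k=c_\theta\sqrt\varepsilon$ from $S_1$. ∎

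This example explains the use of wedges in all orientations. A dependence measure built only from axis-parallel quadrants can be as small as the square of the non-Gaussianity.

## 7. Conclusion

Non-Gaussianity and residual dependence control each other linearly for every bivariate law, and hence on every sample. The only loss is the factor $\kappa$, and that loss is unavoidable. Independence tests alone therefore identify the causal direction at the minimax rate, with no restriction on the tails, smoothness or scales of the variables. We have not optimized the constants or sought a fast way to compute the wedge statistics. Both matter for practical use, and the extension to more than two variables is not treated here.

## References

- Briët, J., Castro-Silva, D., Walter, M., and Witteveen, F. (2026). Testing bosonic and fermionic Gaussian states with a constant number of copies. arXiv:2610.06794.
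- Carlen, E. A. (1991). Superadditivity of Fisher's information and logarithmic Sobolev inequalities. *J. Funct. Anal.* 101, 194–211.
- Darmois, G. (1953). Analyse générale des liaisons stochastiques. *Rev. Inst. Internat. Statist.* 21, 2–8.
- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer.
- Ding, Z. and Zhang, X.-P. (2025). GaussDetect-LiNGAM: Causal direction identification without Gaussianity test. arXiv:2512.03428.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications,* Vol. II, 2nd ed. Wiley.
- Gabovich, Yu. R. (1981). Stability of the characterization of the multivariate normal distribution in the Skitovich–Darmois theorem. *J. Soviet Math.* 16, 1341–1349.
- Hyvärinen, A. and Smith, S. M. (2013). Pairwise likelihood ratios for estimation of non-Gaussian structural equation models. *JMLR* 14, 111–152.
- Jin, J. (2026). How many samples are needed to determine causal direction? Sharp minimax bounds for bivariate LiNGAM. Preprint (cited from memory).
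- Klebanov, L. B. and Yanushkevichius, R. V. (1986). Estimation of stability in S. N. Bernshtein's theorem. *Theory Probab. Appl.* 30, 383–386.
- Laplante, F., Ambroise, C., and Humbert, P. (2026). Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832.
- Lieb, E. H. (1990). Gaussian kernels have only Gaussian maximizers. *Invent. Math.* 102, 179–208.
- Mahvari, M. M. and Kramer, G. (2022). Stability of Bernstein's theorem and soft doubling for vector Gaussian channels. arXiv:2212.04484.
- Meshalkin, L. D. (1968). On the robustness of some characterizations of the normal distribution. *Ann. Math. Statist.* 39, 1747–1750.
- Prakash, S., Xia, F., and Erosheva, E. A. (2026). Statistical inference for bivariate functional causal discovery. arXiv:2609.16562.
- Shimizu, S., Hoyer, P. O., Hyvärinen, A., and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7, 2003–2030.
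- Shimizu, S., et al. (2011). DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model. *JMLR* 12, 1225–1248.
- Skitovich, V. P. (1954). Linear forms of independent random variables and the normal distribution law. *Izv. Akad. Nauk SSSR Ser. Mat.* 18, 185–200.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.
- Yaghubi Rad, M., et al. (2026). Testing quantum Gaussianity with constant sample complexity. arXiv:2609.40270.
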